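# Optimal order of sequential quadratically-constrained quadratic programming for a class of degenerate convex programs, with an extension to monotone variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Known superlinear convergence results for sequential quadratically-constrained quadratic programming (SQCQP) require a constraint qualification and a growth or second-order condition. We remove both for a class of convex programs and monotone variational problems on a compact convex set. The class is defined by a condition on each function separately: it is strongly convex with a Lipschitz Hessian in a seminorm of its own, and the operator satisfies the analogous condition. Convex quadratics, sums of exponentials and self-concordant functions qualify. If $p$ components of the data are nonquadratic, a safeguarded SQCQP method finds an $\varepsilon$-solution from any starting point with $p\log_{3/2}\log(1/\varepsilon)+O(1)$ evaluations and subproblems. The additive term is explicit, and it depends on neither the multipliers nor any error bound. For fixed $p$ and $\varepsilon\to0$, the leading term is optimal, including its constant, among all deterministic and randomized methods, even those using derivatives of every order. For a fixed analytic program in the class, with a linear objective and a Slater point, a variant of the method converges in value with Q-order $3/2$, again without any growth condition.

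**Keywords** Quadratically constrained quadratic programming · Variational inequality · Degeneracy · Superlinear convergence · Evaluation complexity · Lower bound

## 1 Introduction

Let $X\subset\mathbb R^n$ be a nonempty compact convex set. Let $F:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^m$ be, respectively, once and twice continuously differentiable near $X$. This paper concerns the variational problem

$$\text{Find } x\in D \ \text{ s.t. }\ \langle F(x),y-x\rangle\ge0\quad\forall y\in D, \tag{1}$$

where
$$D=\{x\in X\mid g_i(x)\le0,\ i=1,\dots,m\}.$$
The operator $F$ will be monotone and the functions $g_i$ convex. If $F=f'$, then (1) is equivalent to

$$\min f(x)\ \text{ s.t. }\ x\in D. \tag{2}$$

The set $X$ is passed to subproblems unchanged. In applications it collects any number of linear and convex quadratic constraints.

At an iterate $x^k$, a sequential quadratically-constrained quadratic-programming (SQCQP) method replaces $F$ and $g_i$ by

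$$\begin{aligned}
F_k(x)&=F(x^k)+F'(x^k)(x-x^k),\\
g_{i,k}(x)&=g_i(x^k)+\langle g_i'(x^k),x-x^k\rangle+\tfrac12\langle G_{i,k}(x-x^k),x-x^k\rangle,
\end{aligned}\tag{3}$$

where $G_{i,k}$ approximates $g_i''(x^k)$, and solves the resulting problem. The variational form of this scheme is due to Fernández and Solodov [5]. Quadratic constraints make the subproblems more expensive, and the expected return is that few subproblems are needed, even when the problem is degenerate. We ask how few, if no regularity of the solution is assumed.

Our hypothesis concerns each function separately. Put $J_0=F'$ and $J_i=g_i''$ for $i\ge1$. We assume that symmetric positive semidefinite matrices $B_0,\dots,B_m$ and a number $M>0$ are known such that, with $\|h\|_i=\langle B_ih,h\rangle^{1/2}$,

$$\langle J_i(x)h,h\rangle\ge\|h\|_i^2, \tag{4}$$
$$|\langle (J_i(x)-J_i(y))h,h'\rangle|\le M\|x-y\|_i\|h\|_i\|h'\|_i \tag{5}$$

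for all $x,y\in X$, all $h,h'\in\mathbb R^n$ and $i=0,\dots,m$. Multiplying $F$, $g_i$, $B_i$ and the tolerance by $M^2$, we may and do assume that $M=1$. An affine monotone operator or a convex quadratic function satisfies (4), (5) with $B_i=0$. We denote by $p$ the number of nonzero matrices $B_i$, and assume that $p\ge1$.

The hypothesis holds if $g_i(x)=\varphi_i(A_ix)+q_i(x)$, where $q_i$ is a convex quadratic, $A_i$ is any matrix, and $\varphi_i$ is of class $C^3$ with a positive definite Hessian near $A_iX$. Compositions of this kind are familiar from [11]. Likewise, $F$ may be an affine monotone map plus $A_0^\top\Phi(A_0x)$, with $\Phi$ of class $C^2$ and $\Phi'$ positive definite near $A_0X$. Geometric programs in convex form and logistic losses are covered, and so are self-concordant functions [14] whose domain contains $X$. The function $t^4$ near $t=0$ is not.

Conditions (4), (5) say nothing about how the constraints meet. The feasible set may have no interior, multipliers may fail to exist, and solutions may be nonisolated. Growth may also be arbitrarily weak. For example, in

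$$\min x_{m+1}\ \text{ s.t. }\ e^{x_i}+e^{-x_i}-2\le x_{i+1},\ \ i=1,\dots,m,\qquad x\in[-1,1]^{m+1}, \tag{6}$$

the objective is of order $\|x\|^{2^m}$ along a feasible curve that ends at the solution $0$.

We call $\bar x\in X$ an *$\varepsilon$-solution* of (1) if
$$g_i(\bar x)\le\varepsilon,\ \ i=1,\dots,m,\qquad \langle F(y),\bar x-y\rangle\le\varepsilon\quad\forall y\in D .$$
For (2), the last inequality is replaced by $f(\bar x)\le f(y)+\varepsilon$. Under (4), (5), we prove the following.

- If $D\ne\emptyset$, a safeguarded SQCQP method finds an $\varepsilon$-solution with $p\log_{3/2}\log(1/\varepsilon)+O(1)$ evaluations and subproblems, from any starting point (Theorems 2 and 3).
- For polynomial data and a polytope $X$, feasibility can be decided exactly with polynomially many exactly solved convex quadratically constrained programs (Theorem 4).
- For a fixed analytic program with a linear objective, semialgebraic $X$ and a Slater point, a variant with cubic terms converges in value with Q-order $3/2$ (Theorem 5).
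- For fixed $p$, every method needs $(1-o(1))\,p\log_{3/2}\log(1/\varepsilon)$ evaluations in the worst case (Theorem 6).

In this worst-case sense, the best possible order of convergence is exactly $(3/2)^{1/p}$, and SQCQP attains it.

The mechanism is specific to quadratic models. If two feasible points are at distance $w$ in the seminorm of a constraint, their midpoint satisfies that constraint with slack of order $w^2$. The error of the quadratic model is only of order $w^3$. Hence either the model errors are harmless, or the remaining candidate solutions are confined, in one of the seminorms, to width of order $w^{3/2}$. The multipliers of the subproblem identify that seminorm. A linear model has error of order $w^2$, which leaves no such margin.

We now compare with earlier work. Anitescu [1] proved local superlinear convergence under the Mangasarian–Fromovitz condition and quadratic growth. Fukushima, Luo and Tseng [6] obtained a quadratic rate for convex programs under the Slater condition and a strong second-order condition. Fernández and Solodov [5] obtained it for variational problems under linear independence, strict complementarity and a second-order condition. Izmailov and Solodov [8] treated a unique multiplier with second-order sufficiency. None of these results applies to (6) when $m\ge2$. On the other hand, [1, 5, 8] allow nonconvex data, and our theorems do not contain them.

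Global rates for methods that model each constraint to second order are due to Doikov and Nesterov [3] and to Nabou and Necoara [12]. They are sublinear for convex problems. They become linear [3], or linear or superlinear [12], under uniform convexity assumptions. Superlinear rates of Newton-like methods at nonisolated solutions rest on error bounds; see [10]. The usual interior-point bounds [14] are proportional to $\log(1/\varepsilon)$, although each iteration there is much cheaper than ours. As for lower bounds, Arjevani, Shamir and Shiff [2] showed that deterministic second-order methods need of the order of $\log\log(1/\varepsilon)$ evaluations in the unconstrained strongly convex case. They also showed that $\varepsilon^{-2/7}$ evaluations are needed, in high dimension, for general convex functions with Lipschitz Hessians. So some hypothesis like (4) is indispensable.

Several ingredients of our method are borrowed. Feasible second-order models appear in [3, 12], and the slack variable in [16]. The test for moving the trust region is a relative error criterion in the spirit of [17]. Counting steps to the boundary of a ball by a Fejér inequality is as in [7]. The output is formed from an accuracy certificate in the sense of [13].

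We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product. We fix a symmetric matrix $B$ with $B\succeq B_i$ for all $i$, for instance $B=\sum_iB_i$, and put $\|h\|_B=\langle Bh,h\rangle^{1/2}$. We also fix $R\ge1$ such that $\|x-y\|_B\le R$ for all $x,y\in X$. An *evaluation* returns $F,F',g,g',g''$ at one point.

Section 3 uses globally subanalytic sets and functions. This class contains semialgebraic sets and the restrictions of analytic functions to compact semialgebraic sets. It is closed under Boolean operations and projections.

**Theorem 1** ([4]) *(a) If $\sigma:(0,t_0)\to(0,\infty)$ is globally subanalytic, then $\sigma(t)=at^q(1+o(1))$ as $t\downarrow0$, for some $a>0$ and some rational $q$.*

*(b) If $\psi_1,\psi_2$ are continuous globally subanalytic functions on a compact set, and $\psi_1$ vanishes wherever $\psi_2$ does, then $|\psi_1|\le C|\psi_2|^\gamma$ for some $C,\gamma>0$.*

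## 2 Global convergence without regularity of solutions

Let $x,y\in X$, $d=y-x$, $h\in\mathbb R^n$ and $i\ge1$. Integrating (5) gives

$$\bigl|g_i(y)-g_i(x)-\langle g_i'(x),d\rangle-\tfrac12\langle g_i''(x)d,d\rangle\bigr|\le\tfrac16\|d\|_i^3, \tag{7}$$
$$|\langle g_i'(y)-g_i'(x)-g_i''(x)d,h\rangle|\le\tfrac12\|d\|_i^2\|h\|_i . \tag{8}$$

Inequality (8) also holds with $F,F',\|\cdot\|_0$ in place of $g_i',g_i'',\|\cdot\|_i$.

With each iterate $x^j$ we associate the convex quadratics
$$\begin{aligned}
\ell_{0,j}(y)&=\langle F(x^j),y-x^j\rangle+\tfrac12\|y-x^j\|_0^2,\\
\ell_{i,j}(y)&=g_i(x^j)+\langle g_i'(x^j),y-x^j\rangle+\tfrac12\|y-x^j\|_i^2,\qquad i\ge1.
\end{aligned}$$
By (4), for $y\in X$ and $i\ge1$,

$$\ell_{i,j}(y)\le g_i(y),\qquad \ell_{0,j}(y)\le\langle F(y),y-x^j\rangle . \tag{9}$$

If $F=f'$, then also $\ell_{0,j}(y)\le f(y)-f(x^j)$. Define $\ell_i^k=\max_{j\le k}\ell_{i,j}$ and
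$$X_k=\{y\in X\mid \ell_0^k(y)\le0\},\qquad C_k=\{y\in X\mid \ell_i^k(y)\le0,\ i=0,\dots,m\}.$$
The sets $C_k$ are convex and nested, and $D\cap X_k\subset C_k$. We refer to $-\ell_i^k(y)$ as the $i$th *slack* of $y$.

Besides $x^k$, the method maintains a trust-region center $u^k$ and one width $w_i^k$ for each $i=0,\dots,m$. The trust-region radius is fixed:
$$r=\frac1{150\,p}.$$

**Algorithm 1** Choose $\varepsilon\in(0,1/2]$ and $x^0\in D$. Set $u^0=x^0$, $w_i^0=3r$ for all $i$, and $k=0$.

*Step 1.* In (3), take $G_{i,k}=g_i''(x^k)+\frac13w_i^kB_i$. Let
$$D_k=\{x\in X_k\mid g_{i,k}(x)\le0,\ i=1,\dots,m,\ \ \|x-u^k\|_B\le r\}.$$
Find $x^{k+1}\in D_k$ such that $\langle F_k(x^{k+1}),y-x^{k+1}\rangle\ge0$ for all $y\in D_k$. Find also Fritz John multipliers, that is, numbers $\mu_0,\dots,\mu_m,\nu\ge0$, not all zero, such that

$$\Bigl\langle \mu_0F_k(x^{k+1})+\sum_{i=1}^m\mu_ig_{i,k}'(x^{k+1})+\nu B(x^{k+1}-u^k),\,y-x^{k+1}\Bigr\rangle\ge0\quad\forall y\in X_k, \tag{10}$$
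$$\mu_i\,g_{i,k}(x^{k+1})=0,\ \ i=1,\dots,m,\qquad \nu\,(\|x^{k+1}-u^k\|_B-r)=0. \tag{11}$$

*Step 2.* For $i=0,\dots,m$, put $d_i=\|x^{k+1}-x^k\|_i$ and $e_i=w_i^kd_i^2$. Let $E=\sum_{i=0}^m\mu_ie_i$.

- If $\nu r^2>2E$ (*serious step*), set $u^{k+1}=x^{k+1}$ and $w_i^{k+1}=\min\{3r,\sqrt2\,w_i^k\}$ for all $i$.
- Otherwise (*null step*), set $u^{k+1}=u^k$. Let $i_k$ maximize $\mu_ie_i$ among the indices with $\mu_i>0$. Set $w_{i_k}^{k+1}=5\sqrt{p\,e_{i_k}}$ and keep the other widths. If $w_{i_k}^{k+1}\le\sqrt{\varepsilon r/R}$, set $N=k+1$ and go to Step 3.

Increase $k$ by one and return to Step 1.

*Step 3.* Let $Y=\{y\in X\mid\ell_i^N(y)\le-\varepsilon,\ i=1,\dots,m\}$. If $Y=\emptyset$, output $\bar x=x^N$. Otherwise solve

$$\min s\ \text{ s.t. }\ y\in Y,\quad \ell_{0,j}(y)\le s,\ \ j=0,\dots,N, \tag{12}$$

and output $\bar x=\sum_j\alpha_jx^j$, where $\alpha_j$ are the multipliers of the last $N+1$ constraints.

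The subproblem of Step 1 is an affine monotone variational problem whose constraints, apart from $X$, are convex quadratic. For (2), it is a convex quadratically constrained quadratic program over $X$. The iterate is updated at every step; only the center waits for a serious step.

**Theorem 2** *Let (4), (5) hold with $M=1$. Then Algorithm 1 is well defined, its iterates belong to $D$, and it reaches Step 3 with*

$$N\le p\log_{3/2}\log_2(R/\varepsilon)+10^5p^3R^2. \tag{13}$$

*The output belongs to $D$ and satisfies $\langle F(y),\bar x-y\rangle\le\varepsilon$ for every $y\in X$ with $g_i(y)\le-\varepsilon$, $i=1,\dots,m$. If $F=f'$, then also $f(\bar x)\le f(y)+\varepsilon$ for every such $y$.*

*Proof* We show by induction that, at the start of iteration $k$,

$$x^k\in D\cap X_k,\qquad \|x^k-u^k\|_B\le r,\qquad 0<w_i^k\le3r\ \ \forall i, \tag{14}$$

and that, for every $i$ with $w_i^k<3r$,

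$$-\ell_i^k(y)\le\tfrac1{10}(w_i^k)^2\qquad\forall y\in C_k\ \text{ with }\ \|y-u^k\|_B\le2r. \tag{15}$$

Both statements hold for $k=0$. Assume them for some $k$, and write $x^+=x^{k+1}$, $u=u^k$, $w_i=w_i^k$.

*The subproblem.* By (14), the compact convex set $D_k$ contains $x^k$, so a solution $x^+$ exists. It minimizes the linear function $\langle F_k(x^+),\cdot\rangle$ over $D_k$. The Fritz John theorem for convex programs, with $X_k$ as the underlying set, gives (10), (11) without any constraint qualification. If all $\mu_i$ vanish, then $\nu>0=E$ and the step is serious. Hence $i_k$ is defined at every null step.

*Feasibility.* We claim that

$$x^+\in D,\qquad d_i<w_i,\quad i=0,\dots,m. \tag{16}$$

Let $z$ be the last point of the segment from $x^k$ to $x^+$ for which $\|z-x^k\|_i\le w_i$ for all $i$. Then $z\in D_k$. By (7) and the choice of $G_{i,k}$, we have $g_i(z)\le g_{i,k}(z)\le0$. Thus $z\in D\cap X_k\subset C_k$.

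If $w_i=3r$, then $\|z-x^k\|_i\le2r<w_i$. If $w_i<3r$, consider the midpoint $z'$ of $x^k$ and $z$. It lies in $C_k$, within distance $r$ of $u$. The function $\ell_i^k-\frac12\|\cdot\|_i^2$ is convex, and $\ell_i^k$ is nonpositive at $x^k$ and at $z$. Therefore, by (15),
$$\tfrac18\|z-x^k\|_i^2\le-\ell_i^k(z')\le\tfrac1{10}w_i^2 .$$
In both cases $\|z-x^k\|_i<w_i$. It follows that $z=x^+$, which proves (16). Since $\ell_{0,k+1}(x^+)=0$, we also have $x^+\in D\cap X_{k+1}\subset C_{k+1}$.

*The basic inequality.* Let $y\in X_k$, $h=y-x^+$ and $i\ge1$. By (7), (8), (16) and $w_i\le\frac13$,

$$\begin{aligned}
g_{i,k}(x^+)-g_i(x^+)&\le\tfrac16d_i^3+\tfrac16w_id_i^2\le\tfrac13e_i,\\
\langle g_{i,k}'(x^+)-g_i'(x^+),h\rangle&\le\bigl(\tfrac12d_i^2+\tfrac13w_id_i\bigr)\|h\|_i\le w_id_i\|h\|_i\le\tfrac12\|h\|_i^2+\tfrac16e_i .
\end{aligned}\tag{17}$$

Adding these estimates, we get
$$g_{i,k}(x^+)+\langle g_{i,k}'(x^+),h\rangle\le\ell_{i,k+1}(y)+\tfrac12e_i .$$
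The second estimate, applied to $F$, similarly gives $\langle F_k(x^+),h\rangle\le\ell_{0,k+1}(y)+\frac12e_0$. Substituting into (10) and using (11), we obtain

$$\sum_{i=0}^m\mu_i\bigl(-\ell_i^{k+1}(y)\bigr)\le\tfrac12E+\nu\langle B(x^+-u),y-x^+\rangle\qquad\forall y\in X_k. \tag{18}$$

For $y\in C_{k+1}$, every term on the left is nonnegative.

*Null steps.* Let $y\in C_{k+1}$ and $\|y-u\|_B\le2r$. If $\nu>0$, then $\|x^+-u\|_B=r$, and
$$\langle B(x^+-u),y-x^+\rangle=\langle B(x^+-u),y-u\rangle-r^2\le r^2 .$$
Since $\nu r^2\le2E$, the right side of (18) is at most $\frac52E$. At most $p$ of the numbers $e_i$ are nonzero, so $E\le p\,\mu_{i_k}e_{i_k}$. Dividing by $\mu_{i_k}$ yields

$$-\ell_{i_k}^{k+1}(y)\le\tfrac52\,p\,e_{i_k}\qquad\forall y\in C_{k+1}\ \text{ with }\ \|y-u\|_B\le2r. \tag{19}$$

This is (15) for the new width $w_{i_k}^{k+1}$. For the other indices, (15) persists because $C_{k+1}\subset C_k$ and $\ell_i^{k+1}\ge\ell_i^k$. By (16),

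$$25p\,w_{i_k}^{k+1}\le(25p\,w_{i_k})^{3/2}. \tag{20}$$

As $25p\cdot3r=\frac12$, the width decreases. It remains positive unless the algorithm goes to Step 3. So (14) persists as well.

*Serious steps.* Now $\nu>0$ and $\|x^+-u\|_B=r$. For $y\in C_{k+1}$, inequality (18) gives
$$\langle B(x^+-u),y-x^+\rangle\ge-\frac{E}{2\nu}\ge-\frac{r^2}4 .$$
Consequently,

$$\|x^+-y\|_B^2\le\|u-y\|_B^2-\tfrac12r^2\qquad\forall y\in C_{k+1}. \tag{21}$$

To verify (15) at the new center, let $w_i^{k+1}<3r$, so that $w_i^{k+1}=\sqrt2\,w_i$. Take $y\in C_{k+1}$ with $\|y-x^+\|_B\le2r$. The midpoint $y'$ of $y$ and $x^+$ lies in $C_k$, within distance $2r$ of $u$. By convexity and $\ell_i^{k+1}(x^+)\le0$,
$$-\ell_i^{k+1}(y)\le-2\ell_i^{k+1}(y')\le-2\ell_i^k(y')\le\tfrac1{10}(\sqrt2\,w_i)^2 .$$
Property (14) is clear, and the induction is complete.

*Counting the steps.* In any finite part of the run, the last iterate belongs to all the sets $C_k$ generated so far. Using it as $y$ in (21), we see that the number $S$ of serious steps satisfies

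$$S\le2R^2/r^2=45000\,p^2R^2. \tag{22}$$

For each of the $p$ indices with $B_i\ne0$, let $L_i^k=\log_2\bigl(1/(25p\,w_i^k)\bigr)\ge1$. Define
$$P_k=\sum_{i:\,B_i\neq0}\log_{3/2}L_i^k,\qquad P_0=0 .$$
A null step that does not lead to Step 3 has $e_{i_k}>0$, and hence $B_{i_k}\ne0$. By (20), it increases $P_k$ by at least one. A serious step replaces $L_i^k$ by $\max\{1,L_i^k-\frac12\}\ge\frac23L_i^k$, so it decreases $P_k$ by at most $p$.

Before termination, $w_i^k\ge\min\{3r,\sqrt{\varepsilon r/R}\}$. This implies $25p\,w_i^k\ge\varepsilon/R$, and therefore $P_k\le p\log_{3/2}\log_2(R/\varepsilon)$. We conclude that

$$N\le p\log_{3/2}\log_2(R/\varepsilon)+(p+1)S+1. \tag{23}$$

Together with (22), this gives (13).

*The output.* Let $i$ be the index selected in the last null step, and let $y\in C_N$. The point $y'=x^N+(r/R)(y-x^N)$ lies in $C_N$, within distance $2r$ of the center. By convexity, (19) and the stopping test,
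$$-\ell_i^N(y)\le\frac Rr\bigl(-\ell_i^N(y')\bigr)\le\frac{\varepsilon}{10}.$$
Outside $C_N$, some $\ell_i^N$ is positive. Hence

$$\max_{0\le i\le m}\ell_i^N(y)>-\varepsilon\qquad\forall y\in X. \tag{24}$$

By (9), every $y$ in the statement of the theorem belongs to $Y$. If $Y=\emptyset$, there is nothing to prove. Otherwise, (24) shows that the optimal value of (12) exceeds $-\varepsilon$. The last constraints of (12) hold strictly for large $s$. So multipliers $\alpha_j\ge0$ exist, they sum to one, and
$$\sum_j\alpha_j\ell_{0,j}(y)>-\varepsilon\qquad\forall y\in Y .$$
Now $\bar x\in D$ by convexity, and (9) gives $\langle F(y),y-\bar x\rangle>-\varepsilon$. If $F=f'$, we similarly get $f(y)-f(\bar x)\ge f(y)-\sum_j\alpha_jf(x^j)>-\varepsilon$. ∎

Theorem 2 compares $\bar x$ with points that have slack $\varepsilon$, and there may be none. A slack variable removes this restriction, together with the need for a feasible starting point. Its penalty parameter can be very large, because (13) does not depend on the linear part of the data.

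**Theorem 3** *Let (4), (5) hold with $M=1$, and let $D\ne\emptyset$. Let $\Gamma\ge1$ be such that $g_i(x)\le\Gamma$ and $\langle F(y),y-x\rangle\le\Gamma$ for all $x,y\in X$ and all $i$. Then, for every $\varepsilon\in(0,1/2]$ and from any $x^0\in X$, an $\varepsilon$-solution of (1), and of (2) if $F=f'$, is obtained with at most*
$$p\log_{3/2}\log_2\bigl(3\Gamma R/\varepsilon^2\bigr)+10^5p^3R^2+1$$
*evaluations and at most as many subproblems.*

*Proof* Let $\beta=2\Gamma/\varepsilon$ and $\delta=\varepsilon^2/(3\Gamma)$. Consider the problem in the variables $(x,t)\in X\times[0,\Gamma]$, with operator $(F(x),\beta)$ and constraints $g_i(x)-t\le0$. Border $B_i$ and $B$ with zeros. Then (4), (5) hold, and $p$ and $R$ are unchanged. Run Algorithm 1 from the feasible point $(x^0,\Gamma)$ with tolerance $\delta$, and let $(\bar x,\bar t)$ be the output.

For $y\in D$, the point $(y,\delta)$ satisfies every constraint with slack at least $\delta$. By Theorem 2,
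$$\langle F(y),\bar x-y\rangle+\beta\bar t\le(1+\beta)\delta\le\varepsilon .$$
Hence $\langle F(y),\bar x-y\rangle\le\varepsilon$ and $g_i(\bar x)\le\bar t\le(\varepsilon+\Gamma)/\beta\le\varepsilon$. If $F=f'$, the same theorem gives $f(\bar x)-f(y)+\beta\bar t\le\varepsilon$. The count follows from (13). ∎

The term in $R^2$ comes only from moving the center. If the centers are chosen by the ellipsoid method instead, the dependence on $R$ becomes logarithmic. Since doubly exponential accuracy is affordable, this leads to an exact reduction to quadratic constraints. A related fact is that compact convex semialgebraic sets with Nash-smooth, positively curved boundary are second-order cone representable [15]. The point of the next statement is the polynomial bound.

**Theorem 4** *Let $X$ be a polytope given by integer inequalities, and let the $g_i$ be integer polynomials of degree at most $d$. Suppose that (4), (5) hold for $i\ge1$, with $M=1$ and given rational matrices $B_i$. Then one can decide whether $D=\emptyset$ with a number of operations polynomial in $d$ and the input length. Here an operation is a real arithmetic operation, comparison or square root, or the exact solution, with Fritz John multipliers, of a convex quadratically constrained quadratic program of polynomial size.*

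*Proof* Take $B=bI$. The numbers $b$, $R$ and $\Gamma\ge\max\{1,\max_i\max_Xg_i\}$ can be chosen as integers of polynomial length. Consider

$$t^*=\min\{t\mid x\in X,\ 0\le t\le\Gamma,\ g_i(x)\le t,\ i=1,\dots,m\}. \tag{25}$$

Then $t^*=0$ exactly when $D\ne\emptyset$.

We use the bound of [9, Theorem 1.1]. Let a set in $\mathbb R^{n'}$, $n'\ge2$, be defined by $m'$ weak polynomial inequalities. Suppose that these polynomials and the objective have integer coefficients bounded by $H\ge2n'+2m'$, and degrees bounded by an even number $d'$. Then a nonzero minimum over a compact connected component of the set has absolute value at least
$$\bigl(2^{4-n'/2}Hd'^{\,n'}\bigr)^{-n'2^{n'}d'^{\,n'}}.$$
Thus polynomially many squarings produce $\delta\in(0,\frac12]$ such that either $t^*=0$ or $t^*\ge3\delta$.

Suppose that $D\neq\emptyset$, and let $U$ be the ball of radius $r/2$, in the norm $\|\cdot\|_B$, around some point of $D$. Start the central-cut ellipsoid method with a ball of radius $R+r$ around a point of $X$. Given the current center $u$, let $x^0$ be its projection onto $X$.

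If $\|x^0-u\|_B>r$, then $U$ lies in the half-space $\langle x^0-u,y-u\rangle\ge0$, and we cut with it.

Otherwise, apply Algorithm 1 to (25) with tolerance $\delta$, initial point $(x^0,\Gamma)$ and initial center $(u,\Gamma)$, bordering the matrices with zeros. This is legitimate, since the equality $u^0=x^0$ was used only in (22). Interrupt the run at the first serious step. By the count leading to (23), at most $p\log_{3/2}\log_2(R/\delta)+1$ subproblems are solved. There are two outcomes.

- *The run reaches Step 3.* Its last value $t^N$ is at least $t^*$. If $y\in D$, then (24) at $(y,\delta)$ gives $t^N<2\delta$. So $D\ne\emptyset$ if and only if $t^N<2\delta$, and we stop.
- *A serious step occurs.* For $y\in D$ we have $(y,0)\in C_{k+1}$, and (21) gives $\langle B(x^{k+1}-u),y-u\rangle\ge\frac34r^2$. Since $\|x^{k+1}-u\|_B=r$, the half-space $\langle x^{k+1}-u,y-u\rangle\ge0$ contains $U$, and we cut with it.

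After $O(n^2\log(R/r))$ cuts, the ellipsoid has smaller volume than a ball of radius $r/2$. If this point is reached, then $D=\emptyset$. ∎

## 3 Superlinear convergence for a fixed problem

The bound (13) is uniform over the class. We now show that, on a fixed analytic program, the factor $p$ eventually disappears. We take a linear objective $f(x)=\langle c,x\rangle$, with $B_0=0$. A nonlinear objective can be moved into the constraints by an epigraph variable.

We modify Algorithm 1 so that the step itself plays the role of the width. Replace $g_{i,k}$ by

$$g_i(x^k)+\langle g_i'(x^k),x-x^k\rangle+\tfrac12\langle g_i''(x^k)(x-x^k),x-x^k\rangle+\tfrac16\|x-x^k\|_i^3, \tag{26}$$

put $e_i=d_i^3$, and omit the widths and the stopping test. The models (26) are of the type used in [3, 12], and they can be represented by second-order cones.

**Theorem 5** *Let (4), (5) hold with $M=1$, let $f$ be linear, and suppose that $g(\hat x)<0$ for some $\hat x\in X$. Let $f^*$ be the optimal value of (2). From any $x^0\in D$, the modified algorithm generates feasible points with $f(x^k)\downarrow f^*$.*

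*If, in addition, $X$ is semialgebraic and $g$ is analytic near $X$, then*
$$f(x^{k+1})-f^*=O\bigl((f(x^k)-f^*)^{3/2}\bigr),$$
*and the distance from $x^k$ to the solution set tends to zero with R-order at least $3/2$.*

*Proof* By (7), the models (26) majorize $g_i$ on $X$, so $D_k\subset D$. Also $x^k\in D_k$, so the values $v_k=f(x^k)$ decrease to a limit $v_\infty\ge f^*$.

In (17), the value error is now at most $\frac13d_i^3$. The gradient error is at most
$$d_i^2\|h\|_i\le\tfrac12\|h\|_i^2+\tfrac16d_i^3,$$
because $d_i\le2r\le\frac13$. Hence (18), (19), (21) and (22) remain valid with $e_i=d_i^3$. In particular, from some iteration on, all steps are null steps with the same center $u$. We consider only these iterations. We may assume that $v_k>f^*$ for all $k$, since otherwise the method reaches a solution and stays in the solution set.

For $v\ge v_\infty$ and $i\ge1$, define
$$S(v)=\{y\in D\mid \|y-u\|_B\le2r,\ f(y)\le v\},\qquad \sigma_i(v)=\max_{y\in S(v)}\bigl(-g_i(y)\bigr).$$
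An accumulation point $x^\infty$ of the iterates belongs to $S(v)$ and satisfies $\|x^\infty-u\|_B\le r$. The functions $\sigma_i$ are nonnegative and nondecreasing.

If $v>f^*$, a convex combination of $\hat x$ and a solution is strictly feasible and has value below $v$. Moving slightly from $x^\infty$ toward this point, we find that

$$v\ge v_\infty,\ v>f^*\quad\Longrightarrow\quad\exists\,y\in S(v):\ \ g(y)<0,\ \ f(y)<v. \tag{27}$$

We have $S(v_{k+1})\subset C_{k+1}$. If $i_k=0$, then $e_{i_k}=0$, and (19) says that $f\ge v_{k+1}$ on $S(v_{k+1})$. This contradicts (27). So $i=i_k\ge1$, and (19) and (9) give $\sigma_i(v_{k+1})\le\frac52p\,d_i^3$. The midpoint of $x^k$ and $x^{k+1}$ lies in $S(v_k)$, so (4) gives $d_i^2\le8\sigma_i(v_k)$. Using also $d_i\le2r$, we obtain

$$\sigma_i(v_{k+1})\le\min\bigl\{\tfrac12\sigma_i(v_k),\ 60p\,\sigma_i(v_k)^{3/2}\bigr\},\qquad i=i_k. \tag{28}$$

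Let $I_\infty$ be the nonempty set of indices that are selected infinitely often. For $i\in I_\infty$, (28) shows that $\sigma_i(v_k)\to0$, and hence $\sigma_i(v_\infty)=0$. By (27), this forces $v_\infty=f^*$.

Under the additional hypotheses, each $\sigma_i$ is globally subanalytic on a bounded interval with left endpoint $f^*$. For $i\in I_\infty$, the function $\sigma_i(f^*+t)$ is positive for $t>0$ and tends to zero with $t$. By Theorem 1(a),
$$\sigma_i(f^*+t)=a_it^{q_i}(1+o(1)),\qquad a_i,q_i>0 .$$
For all large $k$ we have $i_k\in I_\infty$, and (28) becomes
$$(v_{k+1}-f^*)^{q_i}=O\bigl((v_k-f^*)^{3q_i/2}\bigr),\qquad i=i_k.$$
The exponent $q_i$ cancels, which proves the rate for the values. Finally, by Theorem 1(b), the distance to the solution set is at most $C(f-f^*)^\gamma$ on $D$. ∎

In particular, the order is $3/2$ on problem (6) for every $m$. The growth exponent of the problem plays no role in the order.

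## 4 Optimality of the rate

We now prove that neither the factor $p$ nor the base $3/2$ in Theorem 3 can be improved. A method is given $X$, the objective and the matrices $B_i$. It chooses points one after another, possibly at random, and at each point it receives the values and all derivatives of every $g_i$. Its other computations are free. The last part of the proof uses a standard argument for randomized methods, as in [18].

**Theorem 6** *There is an absolute constant $\Lambda$ with the following property. Let $m,T\ge1$ be integers, and suppose that*

$$\ln(1/\varepsilon)\ge2(m+1)(T+6)\,(3/2)^T\ln(\Lambda m^2T^2). \tag{29}$$

*Then there is a finite family of problems (2) in $\mathbb R^{2m+1}$, with a common linear objective, a common polytope $X$ and common matrices $B_i$, such that:*

*(a) the constraints are of class $C^\infty$ and satisfy (4), (5), with $M=1$, $p=m$, $R=2\sqrt m$ and $\Gamma=44$;*

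*(b) one known point of $X$ satisfies $g_i\le-1$ for all $i$, in every problem of the family;*

*(c) every method that makes fewer than $mT$ evaluations fails, with probability at least $7/8$, to return an $\varepsilon$-solution for some problem of the family.*

*Proof* Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac14,\frac14]$ and has support in $(-\frac12,\frac12)$. Let $\Lambda\ge8$ be an integer that bounds $|\chi''|$ and $|\chi'''|$. Put $N=mT$ and $K=\Lambda N^2$, and define

$$\omega_0=K^{-1},\qquad \rho_t=K^{-2}\omega_{t-1}^3,\qquad \omega_t^2=K^{-T-3}\rho_t,\qquad t=1,\dots,T. \tag{30}$$

Let $\eta=\omega_T^2$. Then $\omega_t\le K^{-3}\omega_{t-1}$ and $\rho_{t+1}\le K^{-9}\rho_t$. Moreover,
$$\log_K(1/\omega_t)+T+5=(3/2)^t(T+6),$$
so (29) implies that $\varepsilon\le\eta^{m+1}$.

*The constraints.* The problems are indexed by strings $a\in\{1,\dots,K\}^N$. Put $a_0=1$, and write $a_{i,t}=a_{(i-1)T+t}$ for $i=1,\dots,m$ and $t=0,\dots,T$. Thus block $i$ begins with the last symbol of block $i-1$. Define
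$$\theta_{i,t}(a)=\sum_{t'=0}^t\omega_{t'}a_{i,t'},\qquad \theta_i(a)=\theta_{i,T}(a)\in[0,2],\qquad s_i(a)=\sum_{t=1}^T\rho_ta_{i,t}\in[0,1].$$
For $x=(\xi,\zeta,z)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$, let

$$g_i^a(x)=\xi_i^2-h_i^a(\xi_i)-\zeta_i,\qquad h_i^a(\tau)=\sum_{t=1}^T\rho_ta_{i,t}\,\chi\Bigl(\frac{\tau-\theta_{i,t-1}(a)}{\omega_{t-1}}\Bigr). \tag{31}$$

The second and third derivatives of $h_i^a$ are bounded by $T\Lambda/K\le1$. So (4), (5) hold with $M=1$ and $\|x\|_i=|\xi_i|$. Also,
$$|\theta_i(a)-\theta_{i,t-1}(a)|\le2K\omega_t\le\omega_{t-1}/8,$$
and hence $h_i^a$ is constant near $\theta_i(a)$, with value $s_i(a)$.

*The polytope and the objective.* The numbers $s_i(a)$ range over a set $\Sigma$ of $K^T$ points, which does not depend on $i$. Define
$$\varphi(s)=-2s+K^{-T}\sum_{s'\in\Sigma}|s-s'|,$$
so that $-2\le\varphi\le1$ on $[0,1]$. For $s\in\Sigma$, the function $\varphi-K^{-T}|\cdot-s|$ is convex, with slopes in $[-3,-1]$. Hence there is $\lambda(s)\in[1,3]$ such that

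$$\varphi(s')-\varphi(s)+\lambda(s)(s'-s)\ge K^{-T}|s'-s|\qquad\forall s'. \tag{32}$$

Let $z(a)=\sum_{i=1}^m\eta^{i-1}\varphi(s_i(a))\in[-4,2]$. Let $X$ be the convex hull of the points
$$v(a)=\Bigl(\bigl(\theta_i(a)\bigr)_i,\ \bigl(\theta_i(a)^2-s_i(a)\bigr)_i,\ z(a)\Bigr),\qquad a\in\{1,\dots,K\}^N,$$
and of the point $\hat v=(0,(1,\dots,1),40)$. The objective is $f(x)=z$. We have $g_i^a(v(a))=0$ and $g_i^a(\hat v)\le-1$. On $X$, we have $0\le\xi_i\le2$, $\zeta_i\ge-1$ and $-4\le z\le40$. This proves (a), with $B=\sum_iB_i$, and (b).

*An $\varepsilon$-solution is close to $v(a)$.* Fix $a$. The linearization of $g_i^a$ at $v(a)$ is
$$l_i(x)=2\theta_i(a)\bigl(\xi_i-\theta_i(a)\bigr)-\bigl(\zeta_i-\theta_i(a)^2+s_i(a)\bigr)\le g_i^a(x).$$
Consider the affine function
$$L(x)=z-z(a)+\sum_{i=1}^m\eta^{i-1}\lambda(s_i(a))\,l_i(x),$$
which vanishes at $v(a)$. For $b\ne a$, write $\Delta s_i=s_i(b)-s_i(a)$ and $\Delta\theta_i=\theta_i(b)-\theta_i(a)$. Then $l_i(v(b))=\Delta s_i-(\Delta\theta_i)^2$, and (32) gives

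$$L(v(b))\ge\sum_{i=1}^m\eta^{i-1}\bigl(K^{-T}|\Delta s_i|-3(\Delta\theta_i)^2\bigr). \tag{33}$$

Suppose that $a$ and $b$ first differ in position $(i-1)T+t$, where $1\le t\le T$. The terms of (33) with index less than $i$ vanish. For the index $i$, we have $|\Delta s_i|\ge\rho_t/2$ and $|\Delta\theta_i|\le K\omega_t$. By (30) and $K\ge8$, the corresponding bracket is at least
$$\bigl(\tfrac12K^3-3K^2\bigr)\omega_t^2\ge64\eta .$$
Each later bracket is at least $-12$. Therefore
$$L(v(b))\ge\eta^{i-1}(64\eta-24\eta)\ge40\eta^m .$$
Since $l_i(\hat v)\ge-6$, we also have $L(\hat v)\ge38-36\ge40\eta^m$.

Now let $x$ be an $\varepsilon$-solution of problem $a$. Then $z\le z(a)+\varepsilon$ and $l_i(x)\le\varepsilon$, so $L(x)\le7\varepsilon\le7\eta^{m+1}$. Write $x$ as a convex combination of the points that generate $X$. The points other than $v(a)$ have total weight at most $\eta/4$. Hence

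$$|\xi_m-\theta_m(a)|\le\eta/2<\omega_T/2. \tag{34}$$

*The symbols are revealed one at a time.* Give the $t$th term of $h_i^a$ the number $l=(i-1)T+t$. This term depends only on $a_1,\dots,a_l$, and its support lies in the open slab
$$W_{l-1}=\{x\mid|\xi_i-\theta_{i,t-1}(a)|<\omega_{t-1}/2\}.$$
Let $W_N=\{x\mid|\xi_m-\theta_m(a)|<\omega_T/2\}$. For $1\le l\le N$, the slab $W_l$ is determined by $a_1,\dots,a_l$. When $a_1,\dots,a_{l-1}$ are fixed, the $K$ values of $a_l$ give $K$ disjoint slabs.

Choose $a$ uniformly at random. We may assume that the method makes exactly $N-1$ evaluations, at $y^1,\dots,y^{N-1}$, and returns $y^N$. Consider an auxiliary run in which the $j$th evaluation uses (31) with only the terms numbered $1,\dots,j$. In this run, $y^j$ depends only on $a_1,\dots,a_{j-1}$ and on the method's own randomness. So, for each $l\ge j$, the probability that $y^j\in W_l$ is at most $1/K$. With probability at least $1-N^2/K\ge7/8$, we therefore have
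$$y^j\notin W_l\qquad\text{for all }1\le j\le l\le N .$$

On this event, all the omitted terms vanish near the points at which they were omitted. The auxiliary run then coincides with the true run. Moreover $y^N\notin W_N$, so by (34) the output is not an $\varepsilon$-solution. The failure probability, averaged over $a$, is at least $7/8$, and (c) follows. ∎

For small $\varepsilon$, condition (29) holds with
$$T=\log_{3/2}\ln(1/\varepsilon)-O\bigl(\ln(m+1)+\ln\ln\ln(1/\varepsilon)\bigr).$$
Consider the class of feasible programs with a linear objective and $m$ constraints satisfying (4), (5), with the constants in Theorem 6(a). By Theorems 3 and 6, for fixed $m$ and $\varepsilon\to0$, the least number of evaluations that suffices for every problem in this class is
$$(1+o(1))\;m\log_{3/2}\log(1/\varepsilon).$$
The hard polytope depends on $\varepsilon$, so this does not conflict with Theorem 5.

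## 5 Concluding remarks

For convex programs and monotone variational problems satisfying (4), (5), a safeguarded SQCQP method converges globally at a doubly exponential rate. It needs no constraint qualification and no second-order, growth or error bound condition. For a fixed number of nonquadratic constraints, its number of evaluations is asymptotically optimal, including the leading constant.

The results count evaluations and exactly solved subproblems, not the arithmetic inside the subproblems. The additive term in (13) is large and has not been optimized. Its best dependence on $p$ and $R$ remains open, as does the possibility of running the method without knowing the matrices $B_i$.
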